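# Exponential Tilting and the Identifiability of the EM Proximal Term with Application to Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EM algorithm and its divergence-based generalizations are proximal point methods whose proximal term compares posterior probabilities of the labels. Tseng's identifiability condition asks that these probabilities determine the parameter. It fails for Gaussian mixtures and has been thought to fail for most mixtures. We show that, apart from a null set of parameters, failure requires special structure. Consider an identifiable family of positive densities depending analytically on $d$ parameters, and $k\ge d+2$ components. Almost every parameter is determined by its posterior if and only if no nontrivial exponential tilt maps an open piece of the family into the family. The number $d+2$ is optimal. For analytic one-parameter families with nondegenerate score we also settle the case $k=2$. For location mixtures of any positive continuous density on the line, almost every parameter is determined unless the density is log-gamma or a Gaussian times a periodic function. Under a mild tail condition, the Gaussian is the only exception on the line, and three distinct locations determine even an unknown symmetric density. We apply the results to the proximal algorithm and to sampling under an unknown selection bias.

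## Introduction

The EM algorithm can be written as a proximal point iteration, see [5] and [15]. Al Mohamad and Broniatowski [1] replaced the negative log-likelihood by an estimated divergence $F$ and studied the recurrence

$$\phi^{t+1}\in\arg\min_\phi\ F(\phi)+D_\psi(\phi,\phi^t).\tag{1}$$

The term $D_\psi$ vanishes exactly when its two arguments give the same posterior probabilities to the labels of the observations. Tseng's condition, called A3 in [1], requires $D_\psi(\bar\phi,\phi)>0$ whenever $\bar\phi\ne\phi$. It converts the decrease of $F$ into $\phi^{t+1}-\phi^t\to0$.

Tseng [15] noticed that A3 fails for two Gaussian components. The authors of [1] extended this observation to other exponential families. They regard the condition as false for most mixtures and hard to check for other models, and they prove stationarity of limit points without it. Other ways around it appear in [2], [4] and [5]. Our aim is to find out when it holds.

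The question matters beyond optimization. It asks whether the class probabilities of a generative classifier determine the whole model. It also asks whether several populations can be identified when all are observed through one unknown selection function. Classical identifiability of mixtures [17] starts from the marginal density, which is precisely the information withheld here.

When all components coincide, the posterior says nothing about them. Apart from this trivial case, we obtain the following answers.

- For identifiable, positive, analytic families with $d$ parameters and at least $d+2$ components, exponential tilting is the only obstruction at almost every parameter. Without tilting, a rank computation decides every smaller number of components except possibly one (Theorem 1).
- For $d=1$ and a nondegenerate score, two components allow exactly two further obstructions (Theorem 2).
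- For location families on the line, we classify the exceptions assuming only positivity and continuity (Theorem 3).
- Under a tail condition, non-Gaussian location families on the line are identified at every nontrivial parameter. With three distinct locations, an unknown density is identified up to a shift and a linear tilt (Theorem 4).

To our knowledge, the closest earlier results concern selection bias. Gilbert, Lele and Vardi [9] give an identifiability criterion of the same nature as our elementary Lemma 1. Zhang et al. [18] study additive noise models under outcome-dependent selection by differentiating in a continuous regressor, which is impossible with finitely many labels. The Gaussian and log-gamma laws are known to be the location families that are one-parameter exponential families [7].

Several tools are borrowed. The dimension counts follow Sontag [14], and the tangent space arguments are those of Terracini's lemma and the trisecant lemma. Theorem 2 uses Lie's approach to surfaces of double translation. The elimination in Theorem 4(b) is the cross relation of blind channel identification [16].

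Sect. 1 reduces the problem to a question about translations. Sect. 2 treats analytic families. Sect. 3 treats particular families and draws the consequences.

## 1. A Description of the Problem

### 1.1 General Context and Notations

Let $f(y|\theta)$ be densities on a space $\mathcal Y$, with $\theta$ in a connected open set $\Theta\subset\mathbb R^d$. A mixture with $k\ge2$ components has parameter $\phi=(\lambda,\theta_1,\dots,\theta_k)$, where the weights $\lambda_j$ are positive and sum to one. Its density and posterior are

$$p_\phi(y)=\sum_j\lambda_jf(y|\theta_j),\qquad h(j|y,\phi)=\frac{\lambda_jf(y|\theta_j)}{p_\phi(y)}.$$

Let $\psi$ be continuous, nonnegative and zero only at $1$. Given $y_1,\dots,y_n$, the proximal term is

$$D_\psi(\bar\phi,\phi)=\frac1n\sum_{i=1}^n\sum_{j=1}^k\psi\left(\frac{h(j|y_i,\bar\phi)}{h(j|y_i,\phi)}\right)h(j|y_i,\phi).$$

**Definition 1.** The parameter $\phi$ is *determined* if no $\bar\phi\ne\phi$ satisfies $h(j|y,\bar\phi)=h(j|y,\phi)$ for all $j$ and $y$.

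The words "null" and "almost every" refer to Lebesgue measure. We use the following assumptions where indicated.

- **B0.** The densities are positive, and distinct values of $\theta$ give distinct densities.
- **B1.** For each $y$, the function $\theta\mapsto\log f(y|\theta)$ is real analytic.
- **B2.** $\mathcal Y$ is a connected open subset of $\mathbb R^p$, $\log f(y|\theta)$ is jointly analytic, and the sample has a Lebesgue density on $\mathcal Y^n$.

In B2 the sample need not come from the model.

### 1.2 Reduction to Translations

Let $V$ be the space of real functions on $\mathcal Y$ modulo constants. We identify it with the functions vanishing at a fixed point. Let $\ell(\theta)\in V$ be the class of $\log f(\cdot|\theta)$. Under B0 the map $\ell$ is injective, since proportional densities are equal.

**Lemma 1.** *Under B0, $\phi$ is not determined if and only if there are $v\neq0$ in $V$ and $\bar\theta_1,\dots,\bar\theta_k\in\Theta$ with*

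$$\ell(\bar\theta_j)=\ell(\theta_j)+v,\qquad j=1,\dots,k.\tag{2}$$

*Proof.* Equal posteriors give $\bar\lambda_jf(\cdot|\bar\theta_j)=w\lambda_jf(\cdot|\theta_j)$ with $w=p_{\bar\phi}/p_\phi$. This is (2) with $v=\log w$. If $v=0$ in $V$, then $\bar\theta=\theta$ and hence $\bar\lambda=\lambda$. Conversely, (2) means $f(\cdot|\bar\theta_j)=c_j\exp(v)f(\cdot|\theta_j)$, and we take $\bar\lambda_j\propto\lambda_j/c_j$. ∎

Thus the weights play no role, and we may speak of a determined configuration $(\theta_1,\dots,\theta_k)$. A configuration is determined as soon as one of its subconfigurations is. The problem concerns the fibers of

$$\Delta_k(\theta_1,\dots,\theta_k)=\big(\ell(\theta_j)-\ell(\theta_1)\big)_{2\le j\le k}.$$

**Definition 2.** A *tilting symmetry* is a nonzero $v\in V$ such that $\ell(\theta)+v\in\ell(\Theta)$ for all $\theta$ in some nonempty open set. For these $\theta$, the function $\exp(v)f(\cdot|\theta)$ is proportional to a member of the family.

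### 1.3 Analytic Tools and the Role of the Sample

Call a map into a product of real lines analytic if each coordinate is analytic. Its zero set is locally the zero set of finitely many coordinates [8]. It is therefore a countable union of connected analytic submanifolds [3]. On a connected domain, these have lower dimension unless the map vanishes identically.

**Lemma 2.** *(a) Let $A$ be the zero set of an analytic map on an open subset of $\mathbb R^a\times\mathbb R^b$. If the projection of $A$ on $\mathbb R^a$ is not null, then $A$ contains the graph of an analytic map defined on a nonempty open subset of $\mathbb R^a$.*

*(b) An analytic map on a connected open subset of $\mathbb R^a$ attains its maximal rank $r$ on an open set with null complement. Near each point of that set, its fibers are manifolds of dimension $a-r$.*

*Proof.* For (a), one of the submanifolds composing $A$ has a non-null projection. By Sard's theorem the projection is a submersion somewhere on it, and so has a local analytic section.

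For (b), some minor of order $r$ is not identically zero. Near any point of rank $r$, choose $r$ coordinates forming a submersion. Their differential has the same kernel as that of the whole map, so the local fibers agree. ∎

The next result connects Definition 1 with A3.

**Proposition 1.** *Assume B0 and B2, and let $n\ge4d+2$. Almost surely, for all $k$, $\phi$ and $\bar\phi$, we have $D_\psi(\bar\phi,\phi)=0$ if and only if the two posteriors agree on all of $\mathcal Y$.*

*Proof.* For $\omega=(\theta_1,\theta_j,\bar\theta_1,\bar\theta_j)\in\Theta^4$, put

$$G(\omega,y)=\log\frac{f(y|\theta_j)f(y|\bar\theta_1)}{f(y|\theta_1)f(y|\bar\theta_j)}.$$

The posteriors agree at $y$ exactly when, for each $j$, this equals a constant given by the weights. Let $\Omega_1$ be the open set where $G(\omega,\cdot)$ is not constant. Let $\Omega_i$ be its subset where $G(\omega,y_1)=\dots=G(\omega,y_i)$. It suffices to show that $\Omega_{4d+2}$ is almost surely empty.

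Suppose $\Omega_i$ is a countable union of connected analytic manifolds of dimension at most $4d+1-i$, as it is for $i=1$. Choose a point in each manifold. For almost every $y_{i+1}$, we have $G(\omega,y_{i+1})\neq G(\omega,y_1)$ at all the chosen points. The new equation then lowers the dimension of every manifold. The set of bad samples is $\sigma$-compact, so induction and Fubini's theorem finish the proof. ∎

## 2. Some Identifiability Properties of $D_\psi$

The proofs of this section use only that $\ell$ is an injective analytic map into a product of real lines. We will need this generality in Sect. 3.1.

By injectivity and Lemma 2(b), the set $\Theta_0$ where $D\ell$ has rank $d$ is open with null complement. Let $T_\theta$ be the range of $D\ell(\theta)$, that is, the span of the score functions modulo constants. Define

$$r_k=\min_{\Theta_0^k}\ \dim\big(T_{\theta_1}\cap\dots\cap T_{\theta_k}\big),\qquad \kappa=\inf\{k:r_k=0\}.$$

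On $\Theta_0^k$ this intersection is isomorphic to the kernel of $D\Delta_k$. The minimum is therefore attained almost everywhere, and $\kappa$ can be found by computing ranks at random points.

**Theorem 1.** *Assume B0 and B1.*

*(a) If the family has a tilting symmetry, then for every $k$ the parameters that are not determined contain a nonempty open set.*

*(b) Let $k\ge d+2$. For almost every $\phi$, every nonzero $v$ satisfying (2) is a tilting symmetry. Hence almost every parameter is determined if and only if there is no tilting symmetry.*

*(c) Suppose there is no tilting symmetry. Then $\kappa\le d+1$. Almost every parameter shares its posterior with a continuum of parameters if $k<\kappa$, with at most countably many if $k=\kappa$, and with no other if $k>\kappa$.*

*(d) Suppose there is no tilting symmetry and $d\ge2$. Then $\kappa=d+1$ if and only if $\ell(\Theta)$ lies in an affine space of dimension $d+1$. In all other cases $d+1$ components suffice.*

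*Proof.* **We prove (a).** If $v$ is a symmetry on the open set $U$, then (2) can be solved at every point of $U^k$.

**We prove (b).** Exhaust $\Theta$ by compact sets $K$ that are finite unions of closed cubes. For $a,\bar a\in K$, let

$$S(a,\bar a)=\{b\in K:\ \ell(\bar b)-\ell(b)=\ell(\bar a)-\ell(a)\text{ for some }\bar b\in K\}.$$

The equation defines a compact semianalytic subset of $K^4$. All sets below are thus globally subanalytic, and the dimension formula for fibers applies to them [6].

Let $W$ be the set of pairs with $\dim S(a,\bar a)\le d-1$. It contains every pair for which $\ell(\bar a)-\ell(a)$ is neither zero nor a symmetry, because $S(a,\bar a)$ then has empty interior. The set

$$\{(\bar\theta_1,\theta_1,\dots,\theta_k):\ (\theta_1,\bar\theta_1)\in W,\ \theta_j\in S(\theta_1,\bar\theta_1)\text{ for }j\ge2\}$$

has dimension at most

$$2d+(k-1)(d-1)=kd+(d+1-k)<kd.$$

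Its projection on $\Theta^k$ is null. Taking the countable union over $K$ proves (b).

**We prove (c).** We first show that, for $v\ne0$,

$$\{\theta\in\Theta_0:v\in T_\theta\}\ \text{ is null.}\tag{3}$$

Otherwise all minors of order $d+1$ of $(D\ell(\theta),v)$ vanish on a non-null set, hence on $\Theta$. Then $v=D\ell(\theta)X(\theta)$ on $\Theta_0$ for an analytic vector field $X$. The flow of $X$ at time $s$ adds $sv$ to $\ell$. So $sv$ is a symmetry for small $s\ne0$, a contradiction.

Suppose $r_k>0$. Take an intersection of dimension $r_k$ and a nonzero vector in it. By (3) this vector lies outside some further tangent space, so $r_{k+1}<r_k$. Since $r_1=d$, we get $\kappa\le d+1$. For $k<\kappa$, Lemma 2(b) gives fibers of $\Delta_k$ of dimension $r_k>0$ through almost every point.

Let $k=\kappa$. The set $R$ where $D\Delta_\kappa$ is injective is open, and its complement $Z$ is null. Near a point of $R$, choose a projection $\pi$ on $\kappa d$ coordinates such that $\pi\Delta_\kappa$ is a local diffeomorphism. The set $\pi\Delta_\kappa(Z)$ is null, being the smooth image of a null set between spaces of equal dimension. It follows that $\Delta_\kappa(\theta)\notin\Delta_\kappa(Z)$ for almost every $\theta\in R$. The fiber through such a $\theta$ lies entirely in $R$. Its points are isolated, so it is countable.

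Fix such a configuration of $\kappa$ components. Only countably many $v\ne0$ solve (2) for it. For each of them, the set $\{b:\ell(b)+v\in\ell(\Theta)\}$ is null, since otherwise Lemma 2(a) would make $v$ a symmetry. Almost every additional component therefore excludes all these $v$. The set of configurations that are not determined is $\sigma$-compact, so Fubini's theorem settles $k=\kappa+1$. Larger $k$ follow by taking subconfigurations.

**We prove (d).** If $\ell(\Theta)$ lies in an affine space of dimension $d+1$, any $d$ tangent hyperplanes share a nonzero vector. So $\kappa=d+1$.

Conversely, $\kappa=d+1$ forces $r_2=d-1$. Any two distinct tangent spaces over $\Theta_0$ then meet in dimension $d-1$. Take two of them, with intersection $N$ and sum $S$. A tangent space $T\not\subset S$ meets both in $T\cap S$, so $T\cap S=N$. If such a $T$ exists, every tangent space inside $S$ also meets $T$ in $N$. Then all tangent spaces contain $N\neq\{0\}$, contrary to (3). Hence all lie in $S$, and $\ell(\Theta)$ lies in a translate of $S$. ∎

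**Remark 1.** The number $d+2$ cannot be lowered, for any $d$. Take the von Mises–Fisher densities $f(y|m)\propto\exp(m\cdot y)$, with $y$ and $m$ on the unit sphere of $\mathbb R^{d+1}$, and parametrize $m$ stereographically. Then $\ell(\Theta)$ is a sphere minus a pole, and it has no tilting symmetry.

Almost every $d+1$ points $m_j$ lie on a hyperplane $m\cdot u=c$ with $|u|=1$ and $c\ne0$. The translates $m_j-2cu$ also lie on the sphere, and by rotation invariance they almost surely avoid the pole. So with $k=d+1$, almost no parameter is determined.

For one-parameter families, Theorem 1 leaves only the case of two components.

**Theorem 2.** *Assume B0 and B1 with $d=1$, and suppose that $\ell'(\theta)\neq0$ for all $\theta$. For $k=2$, almost every parameter is determined if and only if none of the following holds:*

1. *The family has a tilting symmetry.*
2. *For some $v\in V$, we have $v-\ell(\theta)\in\ell(\Theta)$ for all $\theta$ in a nonempty open interval.*
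3. *The curve $\ell(\Theta)$ lies in an affine plane, and $T_a=T_b$ for some $a\ne b$.*

We use the converse of Abel's theorem, due to Lie and Darboux, see [10] and [12, Chap. 4]:

> Let $C_1,\dots,C_m$ be smooth germs of holomorphic curves in $\mathbb P^2(\mathbb C)$, meeting a line $L_0$ transversally at distinct points. Let $\omega_i$ be a nowhere vanishing holomorphic $1$-form on $C_i$, and put $P_i(L)=L\cap C_i$. If $\sum_iP_i^*\omega_i=0$ near $L_0$, then the germs lie on an algebraic curve carrying a rational $1$-form that restricts to $\omega_i$ on each $C_i$.

*Proof.* Let $\Gamma(\theta)$ be the projective point defined by $\ell'(\theta)$. If $\Gamma$ is constant on an interval, then $\ell(\Theta)$ is an open segment of a line and case 1 holds. We assume from now on that this is not so.

**The three cases are obstructions.** Case 1 is Theorem 1(a). In case 2, write $\ell(\sigma(\theta))=v-\ell(\theta)$. The pairs $(a,b)$ and $(\sigma(b),\sigma(a))$ have the same image under $\Delta_2$, and they differ whenever $a\neq\sigma(b)$.

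In case 3, $\Gamma$ maps into a projective line and is not injective. Two disjoint intervals then have images sharing an open arc. Indeed, if $\Gamma$ has a turning point, take its two sides. Otherwise $\Gamma$ is an open map, and we take neighborhoods of $a$ and $b$. We may therefore assume that the curvature is nonzero at $a$ and $b$.

Near these two points the curve is the graph of functions $g_1$ and $g_2$, with the same slope $s$ and nonzero second derivatives. Both maps

$$(x,\delta)\mapsto\left(\delta,\ \frac{g_i(x+\delta)-g_i(x)}{\delta}\right)$$

extend to $\delta=0$ as local diffeomorphisms onto neighborhoods of $(0,s)$. Hence an open set of chords near $a$ are translates of chords near $b$.

**There is no other planar obstruction.** Suppose the curve is planar and $\Gamma$ is injective. An open interval cannot be mapped continuously and bijectively onto a circle, so $\Gamma$ misses a direction. Taking it as vertical, the curve is the graph of a function $g$ with strictly monotone derivative. For $\delta\ne0$ the map $x\mapsto g(x+\delta)-g(x)$ is injective. So every pair $a\neq b$ is determined.

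**There is no other nonplanar obstruction.** Suppose the curve is not planar and the pairs that are not determined form a non-null set. Lemma 2(a) gives analytic functions $c(a,b)\ne a$ and $e(a,b)$ on a rectangle such that

$$\ell(a)-\ell(b)-\ell(c)+\ell(e)=0.\tag{4}$$

Shrink the rectangle so that $\ell'(a)$ and $\ell'(b)$ are independent. With subscripts denoting partial derivatives,

$$\ell'(a)=c_a\ell'(c)-e_a\ell'(e),\qquad -\ell'(b)=c_b\ell'(c)-e_b\ell'(e).\tag{5}$$

Thus $(a,b)\mapsto(c,e)$ is a local diffeomorphism, and $\ell'(c),\ell'(e)$ span the same plane as $\ell'(a),\ell'(b)$.

If $c_b\equiv0$, then $\Gamma(e)=\Gamma(b)$. This forces $e_a\equiv0$, because $\Gamma$ is constant on no interval. In the same way $e_a\equiv0$ forces $c_b\equiv0$. Then (4) shows that $\ell(c(a))-\ell(a)$ is a nonzero constant, which is case 1. Similarly, $c_a\equiv0$ and $e_b\equiv0$ imply each other. They make $\ell(a)+\ell(e(a))$ constant, which is case 2.

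Otherwise we may shrink the rectangle so that none of the four partial derivatives vanishes. We show that this is impossible. By (5), the points $\Gamma(a),\Gamma(b),\Gamma(c),\Gamma(e)$ are distinct and lie on a line $L(a,b)$. Write $\ell'(c)=\alpha\ell'(a)+\beta\ell'(b)$, where $\alpha\beta\ne0$. The vector field $X=c_b\partial_a-c_a\partial_b$ annihilates $c$, so

$$0=(X\alpha)\ell'(a)+\alpha c_b\ell''(a)+(X\beta)\ell'(b)-\beta c_a\ell''(b).$$

Fix $b$ and work modulo the span of $\ell'(b)$ and $\ell''(b)$. The display becomes a scalar linear differential equation for $\ell'(a)$, which therefore keeps a fixed direction in the quotient. By analyticity, all values of $\ell'$ lie in a space of dimension at most three. As the curve is not planar, we may regard $\ell$ as a curve spanning $\mathbb R^3$, and $\Gamma$ as a curve in $\mathbb P^2$.

The analytic function $(x,x')\mapsto\det(\ell'(x),\ell''(x),\ell'(x'))$ is not identically zero. Choose $(a,b)$ so that it is nonzero at $(a,b)$, $(b,a)$, $(c,e)$ and $(e,c)$. The four germs of $\Gamma$ are then smooth and transversal to $L(a,b)$, and $(a,b)$ are local coordinates on the space of lines.

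Choose a linear functional $\xi$ such that the form $\eta=d(\xi\circ\ell)$ is nonzero at $a,b,c,e$. Put the forms $\eta,-\eta,-\eta,\eta$ on the four germs and complexify. By (4), the hypothesis of the converse of Abel's theorem holds. We obtain an algebraic curve and a rational form $\omega$.

The irreducible component containing the germ at $a$ contains all of $\Gamma(\Theta)$, by analyticity. So $\Gamma^*\omega$ is a meromorphic form on the interval $\Theta$. It equals $\eta$ near $a$ and $-\eta$ near $b$, which contradicts the identity theorem. ∎

## 3. Case studies

### 3.1 Location families on the line

Here no differentiability and no tail condition are assumed.

**Theorem 3.** *Let $f$ be a positive continuous density on $\mathbb R$, let $f(y|\theta)=f(y-\theta)$ with $\theta\in\mathbb R$, and let $k\ge2$. Almost every parameter is determined, unless*

$$\log f(y)=-\alpha y^2+\beta y+q(y),\qquad \alpha>0,\ q\text{ periodic},\tag{6}$$

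*or*

$$\log f(y)=\beta y-\alpha\exp(\tau y)+\text{const},\qquad\alpha>0,\ \beta\tau>0.\tag{7}$$

*In these two cases no parameter is determined.*

We use Schwartz's theorem [13]. Give the complex space $C(\mathbb R)$ the topology of uniform convergence on compact sets. Then every closed translation-invariant subspace is the closed span of the exponential monomials $x^m\exp(zx)$, $z\in\mathbb C$, that it contains.

*Proof.* In case (6), shifting all locations by a period of $q$ solves (2). In case (7), so does adding the same small number to every $\exp(-\tau\theta_j)$.

For the converse it suffices to treat $k=2$. Suppose the pairs that are not determined form a non-null set. Put $g(x)=\log f(-x)$. The classes (6) and (7) are invariant under reflection, so we show that $g$ belongs to one of them.

**We replace $\ell$ by an analytic curve.** Let $W$ be the closed span of the differences of two translates of $g$. Let $E$ be the span of the exponential monomials in $W$, and let $E'$ be the space of derivatives of its elements. The space $E$ is translation invariant and dense in $W$. Define $\tilde\ell(\theta)$ as the list of real and imaginary parts of these monomials at $\theta$.

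Since $\log f(y-\theta)=g(\theta-y)$, any finite real combination satisfies

$$\sum_ic_i\ell(\theta_i)=0\iff\sum_ic_iw(\theta_i)=0\ \text{ for all } w\in W\iff\sum_ic_i\tilde\ell(\theta_i)=0.$$

So the analytic curve $\tilde\ell$ is injective and has the same determined pairs as $\ell$. Its derivative never vanishes, since by translation invariance it would then vanish everywhere. Hence one of the three cases of Theorem 2 holds for $\tilde\ell$.

**We derive a functional equation.** We claim that there are real numbers $s\ne0$ and $\rho\ne0$ such that

$$w'(\cdot+s)=\rho\,w'\quad\text{for all }w\in E,\tag{8}$$

and such that either $\rho=\pm1$ or $\dim E'\le2$.

In case 3 this follows from planarity, $T_a=T_b$ and translation invariance. In cases 1 and 2, Lemma 2(a) gives an analytic map $\sigma$, different from the identity, with $\tilde\ell(\sigma(\theta))=\pm\tilde\ell(\theta)+v$. Differentiation and translation invariance give (8) with $s=\sigma(\theta)-\theta$ and $\rho=\pm1/\sigma'(\theta)$. If $s$ is constant, then $\rho=\pm1$. Otherwise (8) holds for an interval of values of $s$. Differentiating in $s$ then gives $w''=\tau w'$ with one constant $\tau$ for all $w\in E$, so $\dim E'=1$. This proves the claim.

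By (8) and density, $w(\cdot+s)-\rho w$ is constant for every $w\in W$. So the continuous function $g(\cdot+s)-\rho g$ has constant increments, and it is affine.

**We solve the equation.** If $\rho=1$, then $g$ is a quadratic plus a periodic function, and integrability gives (6).

If $\rho\ne1$, then $g$ is an affine function plus a function $g_0$ with $g_0(\cdot+s)=\rho g_0$. Integrability of $\exp(g)$ requires $g_0$ to be unbounded, so $g_0\not\equiv0$ and $|\rho|\ne1$. It also requires $g_0\le0$. Otherwise $g_0$ would grow exponentially along translates of a small interval. Hence $\rho>0$ and $g_0(x)=\exp(\tau x)q(x)$, where $\tau\ne0$ and $q$ is periodic with negative mean.

Now $\dim E'\le2$, so $W=E$. Since $g(\cdot+s)-g=(\rho-1)g_0+\text{const}$ belongs to $E$, the function $q$ is a trigonometric polynomial. Its mean contributes the exponent $\tau$ to $E'$. A nonzero frequency would contribute two more exponents, which is impossible. So $q$ is constant, and integrability gives (7). ∎

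### 3.2 Every parameter, and an unknown density

Let $\mathcal F$ be the class of positive continuous densities on $\mathbb R^p$ with the following property: for some $m\geq1$, $\log f$ is $C^m$ outside a compact set and its derivatives of order $m$ tend to zero at infinity. On the line, $\mathcal F$ contains the Gaussian, Student, logistic, Laplace and exponential power densities. It also contains the contaminated normal densities $(1-\varepsilon)\mathcal N(0,1)+\varepsilon\mathcal N(0,\sigma^2)$.

**Theorem 4.** *Let $f\in\mathcal F$. If $p=1$, assume that $f$ is not Gaussian. If $p\ge2$, assume that $\log f$ is not a polynomial.*

*(a) In the location family of $f$, every parameter whose locations are not all equal is determined.*

*(b) Suppose the locations $\theta_j$ take at least three distinct values and affinely span $\mathbb R^p$. Let a location mixture with parameter $(\bar\lambda,\bar\theta)$ and any density $\bar f\in\mathcal F$ have the same posterior. Then, for some $s,\tau\in\mathbb R^p$,*

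$$\bar\theta_j=\theta_j+s,\qquad\bar f(z)\propto f(z+s)\exp(\tau\cdot z),\qquad\bar\lambda_j\propto\lambda_j\exp(\tau\cdot\theta_j).$$

*If $f$ and $\bar f$ are both even, then $(\bar\lambda,\bar\theta,\bar f)=(\lambda,\theta,f)$.*

Let $\mathcal G$ consist of the continuous functions $g$ for which there is an $m$ such that $\partial^\alpha(g*\chi)$ tends to zero at infinity for all $|\alpha|\ge m$ and all $\chi\in C_c^\infty$. This is a translation-invariant vector space, and it contains $\log f$ for every $f\in\mathcal F$.

**Lemma 3.** *Let $g\in\mathcal G$, and let $\nu$ be a finitely supported signed measure such that $\nu*g$ is a polynomial. Suppose there are nonzero vectors $t_1,\dots,t_r$ such that each real zero $\xi$ of the Fourier transform $\hat\nu$ satisfies $\exp(-i\xi\cdot t_l)=1$ for some $l$. Then $g$ is a polynomial.*

*Proof.* Take $|\alpha|$ large, independently of $\chi$. Then $G=\partial^\alpha(g*\chi)$ tends to zero at infinity and $\nu*G=0$. So $\hat G$ is supported in the zero set of $P(\xi)=\prod_l(1-\exp(-i\xi\cdot t_l))$.

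The tempered distribution $\hat G$ has some finite order $N$. All derivatives of $P^{N+1}$ up to order $N$ vanish on its support, so $P^{N+1}\hat G=0$ by [11, Theorem 2.3.3]. Thus a product of difference operators annihilates $G$. Each of them is injective on the functions tending to zero at infinity, so $G=0$. As $\chi$ is arbitrary, all derivatives of $g$ of some fixed order vanish as distributions. ∎

*Proof of Theorem 4.* Put $g=\log f$ and $u_x=\exp(-i\xi\cdot x)$.

**We prove (a).** Suppose a pair $a\ne b$ is not determined. Then $\nu*g$ is constant for some $\nu=\delta_a-\delta_b-\delta_c+\delta_e$ with $c\ne a$. At a zero of $\hat\nu$ we have $u_a+u_e=u_b+u_c$.

Two complex numbers of modulus one are determined, up to order, by their sum when that sum is nonzero. Hence $u_a=u_b$, or $u_a=u_c$, or $u_a=-u_e$. The last possibility requires $a\ne e$ and gives $u_{2(a-e)}=1$. By Lemma 3, $g$ is a polynomial.

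For $p\geq 2$ this is excluded. For $p=1$ the degree is at least three, so $\nu*g$ can be constant only if the first two moments of $\nu$ vanish. Then $a+e=b+c$ and $a^2+e^2=b^2+c^2$. This gives $a\in\{b,c\}$, a contradiction.

**We prove (b).** Put $\bar g=\log\bar f$, $\mu_j=\delta_{\theta_j}-\delta_{\theta_1}$ and $\bar\mu_j=\delta_{\bar\theta_j}-\delta_{\bar\theta_1}$. Equality of the posteriors implies that

$$\mu_j*g-\bar\mu_j*\bar g\quad\text{is constant for every }j.\tag{9}$$

Number the components so that $\theta_1,\theta_2,\theta_3$ are distinct. Then $\bar\theta_1\ne\bar\theta_2$, because $\mu_2*g$ is not constant. Eliminating $\bar g$ from (9) gives

$$\nu*g=0,\qquad \nu=\bar\mu_3*\mu_2-\bar\mu_2*\mu_3.$$

Suppose the three vectors $\bar\theta_j-\theta_j$, $j\le3$, are not all equal, and let $\hat\nu(\xi)=0$. It may be that two of $u_{\theta_1},u_{\theta_2},u_{\theta_3}$ coincide, or that $u_{\bar\theta_1}=u_{\bar\theta_2}$. If not, a nonconstant complex affine map sends $u_{\theta_j}$ to $u_{\bar\theta_j}$ for $j\le3$. Both triangles are inscribed in the unit circle, so this map preserves that circle and is a rotation. Then $u_{\bar\theta_j-\theta_j}$ does not depend on $j\le 3$.

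Each alternative gives $u_t=1$ for one of finitely many nonzero vectors $t$. By Lemma 3, $g$ is a polynomial.

So $p=1$, and $g$ has degree at least three. Then $\nu*g=0$ gives $\hat\nu(\xi)=O(\xi^4)$. With $A_j=\theta_j-\theta_1$, we have

$$\frac{\hat\mu_3(\xi)}{\hat\mu_2(\xi)}=\frac{A_3}{A_2}\left(1-\frac{i\xi}2(A_3-A_2)\right)+O(\xi^2).$$

The corresponding barred ratio differs from this one by $O(\xi^2)$. Hence $\bar A_3/\bar A_2=A_3/A_2\notin\{0,1\}$ and $\bar A_3-\bar A_2=A_3-A_2$. So $\bar A_2=A_2$ and $\bar A_3=A_3$, a contradiction.

The three vectors therefore have a common value $s$. Any other location forms a triple of distinct points with two of the first three, so $\bar\theta_j=\theta_j+s$ for all $j$.

Let $R=\bar g(\cdot-s)-g\in\mathcal G$. By (9), every $\mu_j*R$ is constant, so $R$ is a polynomial by Lemma 3. Its gradient has the periods $\theta_j-\theta_1$, which span $\mathbb R^p$. Thus $R$ is affine. This gives the formula for $\bar f$, and then the one for $\bar\lambda$.

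If both densities are even, then $g(z+s)-g(z-s)=-2\tau\cdot z$. For $s\ne0$, Lemma 3 would make $g$ a polynomial, of degree at most two when $p=1$. Hence $s=0$ and $\tau=0$. ∎

**Remark 2.** Three locations are needed in (b). For a bounded even $f\in\mathcal F$ and $a\neq0$, the locations $\pm2a$ give the same posterior as the locations $\pm a$ with the even density $\bar f(z)\propto f(z-a)f(z+a)$.

### 3.3 Location-scale families

**Proposition 2.** *Let $f$ be a positive, real analytic, non-Gaussian density on $\mathbb R$. Its location-scale family has no tilting symmetry, and almost every parameter is determined when $k\ge3$.*

*Proof.* Put $g=\log f$ and parametrize by increasing affine maps $A$, so that $\ell(A)=g\circ A$ in $V$. Assumption B0 holds because no such map other than the identity preserves an absolutely continuous probability. Let $E=\operatorname{span}(1,g',zg')$. Then $T_A$ is $E\circ A$ modulo constants, and $\dim E=3$ by Lemma 2(b).

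Suppose $v$ is a symmetry. By Lemma 2(a), $\ell(\sigma(A))=\ell(A)+v$ on a connected open set, with $\sigma$ analytic. Put $B=\sigma(A)\circ A^{-1}$, so that

$$(g\circ B-g)\circ A=v\quad\text{in }V.\tag{10}$$

If $B$ does not depend on $A$, differentiating (10) in the two coefficients of $A$ shows that $g\circ B-g$ is constant. Then $v=0$, which is excluded.

So $B$ varies. Differentiation gives $T_A=T_{\sigma(A)}$, that is, $E\circ B=E$. The stabilizer of $E$ is thus a closed nondiscrete subgroup of the affine group, and it contains a one-parameter subgroup. After a change of origin, $E$ is invariant under $d/dz$ or under $z\,d/dz$.

In the first case $E$ is spanned over $\mathbb C$ by exponential monomials. If only the exponent zero occurs, $g$ is quadratic. Otherwise $E=\operatorname{span}(1,\exp(\tau z),z\exp(\tau z))$ with $\tau$ real, and $g'$ is a multiple of $\exp(\tau z)$. Then $f$ is not integrable.

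In the second case, Taylor expansion shows that $E$ is spanned by powers of $z$. So $g$ is a polynomial of some even degree $m\ge4$. This forces $E=\operatorname{span}(1,z^{m-1},z^m)$ and $g=-\alpha z^m+\text{const}$. Each $B$ then fixes $0$. By (10), $v'$ has the single zero $A^{-1}(0)$ for every $A$ in an open set, which is impossible.

Hence there is no symmetry. If $\kappa=3$, Theorem 1(d) shows that the spaces $E\circ A$ span a space of dimension at most four. This space is invariant under translations and dilations, so it consists of polynomials of degree at most three. Then $g$ has degree at most three, and integrability makes $f$ Gaussian. So $\kappa=2$, and Theorem 1(c) applies. ∎

### 3.4 Student and Weibull mixtures, and the proximal algorithm

Consider multivariate Student components with known degrees of freedom $\nu$ and unknown $\theta=(\mu,\Sigma)$. Then $\ell(\theta)$ is a fixed multiple of $\log Q_\theta$, where

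$$Q_\theta(y)=\nu+(y-\mu)^\top\Sigma^{-1}(y-\mu).$$

These polynomials are irreducible over $\mathbb R$ and pairwise nonproportional. Equation (4) says that $Q_aQ_e\propto Q_bQ_c$, and unique factorization gives $\{a,e\}=\{b,c\}$. So every parameter with two distinct components is determined.

The Weibull mixture of [1, Sect. 4.2] has scales $1/2$ and $2$ and unknown shapes $\nu_1,\nu_2>0$. Its posterior log-odds are

$$\text{const}+(\nu_1-\nu_2)\log y-(2y)^{\nu_1}+(y/2)^{\nu_2}.$$

The functions $1$, $\log y$ and $y^\nu$, $\nu>0$, are linearly independent. If two powers occur, their signs identify the two shapes. If the shapes are equal, one power occurs, with a nonzero coefficient. So every parameter is determined. The proof of Proposition 1 applies unchanged to components from two different families. Thus A3 holds almost surely on the whole parameter space of this example, for any absolutely continuous sample of size $n\ge6$.

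**Conclusion 1.** *Consider the Student model, the above Weibull model with $d=1$, or a location model with an analytic density satisfying the hypotheses of Theorem 4. Let the sample have a density, with $n\ge4d+2$. Let $F$ be continuous, and let $\Phi^0=\{F\le F(\phi^0)\}$ be compact. Outside the Weibull case, assume that $F(\phi^0)<F(\phi)$ whenever all components of $\phi$ coincide. Then, almost surely, A3 holds on $\Phi^0$, and every sequence generated by (1) satisfies $\phi^{t+1}-\phi^t\to0$.*

*Proof.* Every point of $\Phi^0$ is determined, so Proposition 1 gives A3 there. The iterates stay in $\Phi^0$, and

$$D_\psi(\phi^{t+1},\phi^t)\le F(\phi^t)-F(\phi^{t+1})\to0.$$

The continuous function $D_\psi$ is positive off the diagonal of the compact set $\Phi^0\times\Phi^0$, and the result follows. ∎

**Remark 3.** The same argument checks A3 beyond finite mixtures. Let the complete density be $\pi(x)f(y|\theta(x))$, with $\pi>0$ on an arbitrary label space. Let $f$ be one of the Student or location families of Conclusion 1, with the sample as there. Equality of posteriors at the sample points gives (4) for almost every pair of labels. If $\theta(\cdot)$ is not almost everywhere constant, then $\theta(\cdot)$, and hence $\pi$, is determined almost everywhere.

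### 3.5 An unknown selection bias

Assume B0, with densities continuous on an open subset of $\mathbb R^p$. Suppose population $j$ is observed with density proportional to $w(y)f(y|\theta_j)$. The positive function $w$ is common to all populations and is otherwise unknown, subject to integrability. Two specifications $(\theta,w)$ and $(\bar\theta,\bar w)$ give the same $k$ laws exactly when (2) holds with $v=\log(w/\bar w)$ almost everywhere.

**Conclusion 2.** *The parameters $\theta_j$, and $w$ up to a constant factor, are identifiable exactly when $(\theta_1,\dots,\theta_k)$ is determined. Under B1 and in the absence of a tilting symmetry, almost every choice of $d+2$ populations therefore identifies an arbitrary positive selection function. For the location families of Theorem 4 and for the Student family, any two distinct populations suffice.*

## 4. Conclusions and perspectives

The Gaussian counterexample to Tseng's condition comes from a tilting symmetry. For analytic families with at least $d+2$ components, such symmetries account for every ambiguity outside a null set. Away from coinciding components, the condition holds almost surely for several standard robust models, and it holds for the Weibull example of [1].

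Some questions remain open. For $d\ge2$, the critical case $k=\kappa$ is settled only up to countably many solutions. Theorems 1 to 3 give identifiability at almost every parameter and do not by themselves give A3 on a whole level set. We do not claim that the sample size $4d+2$ is optimal. Finally, our results are qualitative. A lower bound for $D_\psi$ in terms of the distance of the family from a tilting symmetry would show how much information the posterior carries in nearly Gaussian models.
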